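\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\Pa}{\mathcal P_{\mathrm a}}
\newcommand{\Preg}{\mathcal P_{\mathrm r}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Limits to testing the heteroskedastic transformation model when the scale function may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Characteristic function tests of the heteroskedastic transformation model have been studied without a lower bound on the scale function $\sigma$. We ask how small a departure from the model any test can then detect. The mean and scale are $s$-smooth functions of $p$ covariates, $\Prob(\sigma(\bb X)\le u)\le Lu^\tau$, the standardized errors have bounded conditional moments of all orders, and the transformation ranges over a smooth compact family. Suppose that $s\ge p/2$ or $\tau\le1$. Up to arbitrarily small powers of $n$, the minimax separation in the characteristic function distance over arbitrary designs is $n^{-1/2}\vee n^{-\tau s/(p+\tau s)}$. For design densities bounded above and away from zero it is $n^{-1/2}\vee n^{-\tau s/p}$, provided that also $p\le2$ or $\tau s<1$. Thus for $\tau=1$, which covers a linearly vanishing scale, the smoothness threshold is $p/2$ for regular designs with $p\le2$, and $p$ for arbitrary designs. With no control of small scales, no finite smoothness permits a uniformly consistent test.
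\end{abstract}

\section{Introduction}
Transforming the response to obtain a simpler regression structure is a practice that goes back at least to Box and Cox (1964). A flexible structure of this kind is
\begin{equation}\label{model}
\T_\vartheta(Y)=m(\bb X)+\sigma(\bb X)\varepsilon ,
\end{equation}
where $\vartheta$ is a finite-dimensional parameter, $m$ and $\sigma$ are nonparametric, and the standardized error $\varepsilon$ is independent of the $p$ covariates $\bb X$. Without the transformation, tests of \eqref{model} were developed by Einmahl and Van Keilegom (2008) and Hl\'avka et al.\ (2011). With it, Neumeyer et al.\ (2016) used distribution functions, and Hu\v{s}kov\'a, Meintanis and Pretorius (2019), hereafter HMP, used characteristic functions (CFs). HMP give a null limit law at the parametric rate, for $m$ and $\sigma$ of smoothness above $p/2$, and consistency against fixed alternatives.

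Neumeyer et al.\ assume $\inf\sigma>0$. The assumptions of HMP contain no such bound, and their simulations with a continuous covariate take $X$ uniform on $(0,1)$ and $\sigma(x)=x$. Small noise may look harmless. However, the hypothesis concerns \emph{standardized} errors, so that $m$ must be located to within $\sigma$, and an alternative can hide where this is impossible. We quantify this effect under the margin condition $\Prob(\sigma(\bb X)\le u)\le Lu^\tau$. We prove lower bounds for all tests, and construct tests with the same exponents in the ranges stated in the abstract. The exponents involve $\tau$ and $s$ only through their product.

Among related results, Wornbard et al.\ (2026) debias kernel measures of dependence between covariates and residuals. Their model has additive noise, and their residuals are not divided by a scale. The price of an unknown mean is known for variance estimation (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026) and for testing homoskedasticity (Kotekal and Kundu, 2023). Those works concern the variance itself, and not the shape of the standardized error law. We know of no earlier minimax result for testing \eqref{model} with a vanishing scale.

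Several of our tools are borrowed. Lemma~\ref{lem:hide} is a version of a classical phenomenon: if a CF has gaps, a fixed number of observations with a common unknown location need not determine the law. This goes back to work of Kovalenko (see Kagan et al., 1973), and examples of the same form are known for higher-order autocorrelations (Yellott and Iverson, 1992). The Taylor correction \eqref{U} is that of Koltchinskii and Li (2023). The pilot estimator compares candidates in pairs, in the spirit of Baraud et al.\ (2017). Bases of maximal volume are the barycentric spanners of Awerbuch and Kleinberg (2008).

Section 2 formulates the problem and Section 3 states the results. The test is described in Section 4, and open cases are listed in Section 5. Assumptions and proofs are collected in the Appendix.

\section{Null hypothesis and separation}
We observe independent copies $(Y_j,\bb X_j)$, $j=1,\dots,n$, of $(Y,\bb X)\in\mathbb R\times[-1,1]^p$. Let $\Theta\subset\mathbb R^q$ be compact. Denote by $m_\vartheta(\bb X)$ and $\sigma_\vartheta(\bb X)$ the conditional mean and standard deviation of $\T_\vartheta(Y)$ given $\bb X$, and put $\varepsilon_\vartheta=\{\T_\vartheta(Y)-m_\vartheta(\bb X)\}/\sigma_\vartheta(\bb X)$. The null hypothesis is
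\[
\mathcal H_0:\quad \varepsilon_\vartheta\text{ is independent of }\bb X\text{ for some }\vartheta\in\Theta .
\]
Let $\|\cdot\|_W$ be the $L_2$ norm on $\mathbb R\times\mathbb R^p$ with weight $W(t,\bb v)=w_1(t)w_2(\bb v)$, and define
\[
D_\vartheta=\big\|\E e^{\ii t\varepsilon_\vartheta+\ii\bb v^\top\bb X}-\E e^{\ii t\varepsilon_\vartheta}\E e^{\ii\bb v^\top\bb X}\big\|_W,
\qquad D=\inf_{\vartheta\in\Theta}D_\vartheta .
\]
The statistic of HMP is $n$ times a plug-in estimate of $D^2_\vartheta$, at an estimated $\vartheta$. Under our assumptions $D_\vartheta$ is continuous in $\vartheta$, and $\mathcal H_0$ is equivalent to $D=0$.

We consider two classes of laws. The class $\Pa$ (arbitrary designs) is defined by assumptions (A.1)--(A.4) of the Appendix. They require, for every $\vartheta$, H\"older smoothness $s>0$ of $m_\vartheta$ and $\sigma_\vartheta$, the margin condition with exponent $\tau\ge0$, bounded conditional moments of $\varepsilon_\vartheta$, and Lipschitz dependence on $\vartheta$. The subclass $\Preg$ (regular designs) also requires a design density bounded above and away from zero. Under the alternative, the conditional law of $\varepsilon_\vartheta$ need not vary smoothly with $\bb X$. For a class $\mathcal P$ let
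\[
R_n(\mathcal P,\rho)=\inf_\phi\Big\{\sup_{P\in\mathcal P,\,D=0}\E_P\phi+\sup_{P\in\mathcal P,\,D\ge\rho}\E_P(1-\phi)\Big\},
\]
where the infimum is over all tests. We call $\kappa^*$ the \emph{minimax exponent} of $\mathcal P$ if $R_n(\mathcal P,n^{-\kappa})$ tends to $0$ for all $\kappa<\kappa^*$ and to $1$ for all $\kappa>\kappa^*$.

\section{Theoretical results}
Put
\[
\kappa_{\mathrm a}=\min\Big\{\frac12,\frac{\tau s}{p+\tau s}\Big\},\qquad
\kappa_{\mathrm r}=\min\Big\{\frac12,\frac{\tau s}{p}\Big\}.
\]
We begin with the lower bounds.

\begin{thm}\label{thm1}
Let the weight satisfy (A.6) and the transformations satisfy (A.7). Let the constants $L$ and $M_r$ in the definition of the classes exceed certain values depending only on $p,s,\tau,W$ and the transformations. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $R_n(\Pa,n^{-\kappa})\to1$ for every $\kappa>\kappa_{\mathrm a}$;
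\item[(ii)] if $p\le2$ or $\tau s<1$, then $R_n(\Preg,n^{-\kappa})\to1$ for every $\kappa>\kappa_{\mathrm r}$;
\item[(iii)] if $\tau=0$, then $R_n(\Preg,\rho)\to1$ for some fixed $\rho>0$.
\end{enumerate}
\end{thm}

The design is uniform in (ii) and (iii), and has a bounded density in (i). The null and alternative laws in the proof share their design and the scale function of $Y$, and the null laws share their error law and transformation. Revealing all of these to the statistician would therefore not help.

For the upper bounds put
\[
\lambda_{\mathrm a}=\min\Big\{\frac{\tau s}{p+\tau s},\frac sp\Big\},\qquad
\lambda_{\mathrm r}=\frac{\min\{\tau s,s,1\}}{p}.
\]

\begin{thm}\label{thm2}
Let $\tau>0$, let (A.6) hold, and let $(\mathcal P,\lambda)$ be either $(\Pa,\lambda_{\mathrm a})$ or $(\Preg,\lambda_{\mathrm r})$. The following hold uniformly over $\mathcal P$.
\begin{enumerate}
\item[(i)] For every $\kappa<\lambda$ and $\vartheta\in\Theta$ there is an estimator with $\widehat D_\vartheta-D_\vartheta=O_P(n^{-1/2}+n^{-\kappa})$.
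\item[(ii)] For every $\kappa<\min\{1/2,\lambda\}$ there is an estimator with $\widehat D-D=o_P(n^{-\kappa})$. Rejecting when $\widehat D>n^{-\kappa}/2$ shows that $R_n(\mathcal P,n^{-\kappa})\to0$.
\end{enumerate}
\end{thm}

Both proofs are in the Appendix. If $s\ge p/2$ or $\tau\le1$, then $s/p\ge\kappa_{\mathrm r}\ge\kappa_{\mathrm a}$. If $p\le2$ or $\tau s<1$, then $1/p\ge\kappa_{\mathrm r}$. This gives our main conclusion.

\begin{cor}\label{cor}
Let the assumptions of Theorem~\ref{thm1} hold with $\tau>0$, and let $s\ge p/2$ or $\tau\le1$. Then the minimax exponent of $\Pa$ is $\kappa_{\mathrm a}$. If in addition $p\le2$ or $\tau s<1$, the minimax exponent of $\Preg$ is $\kappa_{\mathrm r}$.
\end{cor}

These results delimit the possible improvements of HMP. By Theorem~\ref{thm1}(iii), their consistency theorem cannot be made uniform by smoothness and moment conditions of our type alone, for their test or any other. A margin condition restores uniform consistency, but for each $s$ the exponent tends to zero with $\tau$, even under the uniform design.

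The scale $\sigma(x)=x$ of their simulations has $\tau=1$. Over the regular class with $\tau=1$ and $p\le2$, the exponent is $\min\{1/2,s/p\}$. Their smoothness threshold $p/2$ therefore cannot be lowered there without losing the parametric exponent. Over arbitrary designs with $\tau=1$ the threshold is $p$ in every dimension, and smoothness $p/2$ yields only the exponent $1/3$.

\section{Computations}\label{sec:comp}
\subsection{The statistic}
Fix $\vartheta$ and write $Y_j$ for $\T_\vartheta(Y_j)$. Choose a small $\gamma>0$, and put
\[
k=\lceil n^\gamma\rceil,\qquad J=\lceil1/\gamma\rceil,\qquad k'=3(J+1)k,\qquad \ell=\lceil s\rceil-1 .
\]
Let $\Pi$ be the space of polynomials of degree at most $2\ell$, and let $d=\dim\Pi$.

A set $B$ of at most $d$ indices \emph{reproduces} the index $i$ if $g(\bb X_i)=\sum_{j\in B}c_jg(\bb X_j)$ for all $g\in\Pi$, with coefficients that depend on the design only and satisfy $|c_j|\le C_0$. Here $C_0\ge1$ is a constant depending on $p$ and $s$. A \emph{triple} for $i$ consists of disjoint sets $B,B',B''$, not containing $i$, such that $B$ reproduces $i$ and both $B'$ and $B''$ reproduce every $j\in B$. It gives estimates of the mean and variance at $\bb X_i$,
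\[
\widehat m=\sum_{j\in B}c_jY_j,\qquad
\widehat V=\sum_{j\in B}c_j(Y_j-\widehat m'_j)(Y_j-\widehat m''_j),
\]
where $\widehat m'_j$ and $\widehat m_j''$ are the linear estimates at $\bb X_j$ formed from $B'$ and $B''$.

The index $i$ is \emph{served at scale $h$} if it has been assigned $(J+1)k$ mutually disjoint triples whose design points lie, together with $\bb X_i$, in a cube of side $h$. Average the pairs $(\widehat m,\widehat V)$ in batches of $k$ to obtain $\bb\eta_0,\dots,\bb\eta_J\in\mathbb R^2$. With $F(a,V)=\exp\{\ii t(Y_i-a)/\sqrt V\}$ define
\begin{equation}\label{U}
U_i(t)=\sum_{r=0}^J\frac1{r!}F^{(r)}(\bb\eta_0)[\bb\eta_1-\bb\eta_0,\dots,\bb\eta_r-\bb\eta_0].
\end{equation}
Set $U_i(t)=0$ instead if $i$ is not served, if the second coordinate of $\bb\eta_0$ is not positive, or if the sum exceeds $2$ in modulus. Finally let
\[
\widehat\varphi(t,\bb v)=\frac1n\sum_{i=1}^ne^{\ii\bb v^\top\bb X_i}U_i(t),\qquad
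\widehat D_\vartheta=\big\|\widehat\varphi(t,\bb v)-\widehat\varphi(t,\bb0)\widehat\varphi_{\bb X}(\bb v)\big\|_W ,
\]
where $\widehat\varphi_{\bb X}$ is the empirical CF of the covariates.

\subsection{Choice of the triples}
\emph{Regular designs.} Take $d$ interior points of the unit cube at which interpolation from $\Pi$ is unique. Surround them by small disjoint boxes such that any choice of one point per box reproduces every point of the cube. This is possible by continuity, and it fixes $C_0$. Partition $[-1,1]^p$ into cubes of side $h=2N^{-j}$, with $N$ from Lemma~\ref{lem:bal} and $j$ the largest integer with $nh^p\ge C_*k$, for a large constant $C_*$. Copy the boxes into every cube. If each box of a cube holds more than $k'$ design points, serve every index in that cube, using $k'$ disjoint sets with one point per box.

\emph{Arbitrary designs.} We use $2n$ observations, of which $n$ are set aside for step 1. Choose powers of two $h_0\asymp n^{-1/(p+\tau s)}$ and $h_*\asymp(k\log n/n)^{1/p}$. For small $\gamma$ and large $n$ we have $h_*\le h_0$. Put $\delta=h_0^s$.
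\begin{enumerate}
\item Compute the pilot estimate $\widetilde\sigma$ of Lemma~\ref{lem:pilot}. The \emph{level} of an index $i$ of the main sample is the smallest power of two not less than $\widetilde\sigma(\bb X_i)$. There are $O(\log n)$ levels. Set $h=h_*$.
\item Group the indices not yet served by their level and their dyadic cube of side $h$.
\item In each group, represent the points by their vectors of monomials of degree at most $2\ell$. Remove a basis of the span of these vectors that has maximal volume, and repeat until the group is exhausted. Call the successive bases \emph{layers}. By Cramer's rule, each layer reproduces every index of every later layer, with coefficients in $[-1,1]$.
\item Serve each index in a layer $r>k'+k+1$ with the layers $r-k',\dots,r-1$. These are taken three at a time, the last of the three acting as $B$.
\item If $h<h_0$, double $h$ and return to step 2.
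\end{enumerate}

\section{Conclusions}
When the scale may vanish, the power of the best test of \eqref{model} is governed, in the ranges of Corollary~\ref{cor}, by the product of smoothness and margin exponent. The exponent differs between regular and arbitrary designs.

Our bounds do not in general match when both $\tau>1$ and $s<p/2$, or for regular designs with $p\ge3$ and $\tau s\ge1$. We have not determined factors of order $n^{o(1)}$. The least favourable error densities have compactly supported CFs, and faster rates may be possible for restricted classes of errors. Finally, our test uses $s$, $\tau$ and the constants of the class. It is meant to establish attainability, and we make no claim about its small-sample behaviour.

\section{Appendix}
\subsection{Assumptions}
Let $\Sigma^s(L)$ be the set of functions on $[-1,1]^p$ whose partial derivatives up to order $\ell=\lceil s\rceil-1$ are bounded by $L$, those of order $\ell$ being $(s-\ell)$-H\"older with constant $L$. We write $\langle y\rangle=1+|y|$. Conditions (A.1)--(A.4) are required for all $\vartheta,\vartheta'\in\Theta$.
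\begin{itemize}
\item[(A.1)] $m_\vartheta$ and $\sigma_\vartheta\ge0$ have versions in $\Sigma^s(L)$.
\item[(A.2)] $\sigma_\vartheta(\bb X)>0$ a.s., and $\Prob(\sigma_\vartheta(\bb X)\le u)\le Lu^\tau$ for all $u>0$.
\item[(A.3)] $\E(|\varepsilon_\vartheta|^r\mid\bb X)\le M_r$ a.s., for $r=3,4,\dots$.
\item[(A.4)] $\E|\varepsilon_\vartheta-\varepsilon_{\vartheta'}|\le L\|\vartheta-\vartheta'\|$.
\item[(A.5)] (For $\Preg$ only.) $\bb X$ has a density with values in $[1/L,L]$ on $[-1,1]^p$.
\item[(A.6)] $w_1$ and $w_2$ are even, a.e.\ positive probability densities, and $w_1$ has moments of all orders.
\item[(A.7)] Each $\T_\vartheta:\mathbb R\to\mathbb R$ is increasing with $\T_\vartheta(0)=0$, and some $\T_{\vartheta_0}$ is the identity. The derivative $\T_\vartheta^{(\ell+1)}$ exists and is locally Lipschitz. For constants $c,C>0$ we have $\T'_\vartheta\ge c$ on $[-1,1]$ and, a.e.,
\[
\max_{1\le j\le\ell+2}|\T_\vartheta^{(j)}(y)|\le C\langle y\rangle^C,\qquad
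|\T'_\vartheta(y)-\T'_{\vartheta'}(y)|\le C\langle y\rangle^C\|\vartheta-\vartheta'\| .
\]
\end{itemize}

\noindent Comments on the assumptions:
\begin{itemize}
\item (A.6) covers the Gaussian and Laplace weights of HMP, but not their non-Gaussian stable weights.
\item (A.7) is used only in Theorem~\ref{thm1}. For every $s$ it holds for the identity alone, which is the location-scale model, and for $\sinh(\vartheta\operatorname{arsinh}y)$ with $1\in\Theta\subset(0,\infty)$.
\item The family of Yeo and Johnson (2000) with $1\in\Theta$ satisfies (A.7) for $s\le2$. Derivatives beyond the second are needed only to check (A.1) at $\vartheta\ne\vartheta_0$. So for this family Theorem~\ref{thm1} holds for all $s$ if smoothness is required at $\vartheta_0$ only.
\end{itemize}

\subsection{Proofs}
Constants $c,C$ may change from line to line. They never depend on $n$ or on the law within the class.

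Fix an even Schwartz density $f$ with variance one whose CF $\widehat f$ vanishes outside some interval $[-\omega,\omega]$. To obtain one, square the Fourier transform of a nonzero, even, real, smooth function with compact support, then normalize and rescale. For $A\ge3\omega$ and $|\nu|\le1$ let
\[
f_\nu(e)=f(e)(1+\nu\cos Ae),\qquad \psi(t)=\tfrac12\{\widehat f(t-A)+\widehat f(t+A)\}.
\]
The Fourier transform of $f_\nu$ is $\widehat f+\nu\psi$. Since $\psi$ vanishes near zero, $f_\nu$ is a density with mean zero and variance one. Also $f_\nu\le2f$ and $\psi(A)=1/2$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Step 1: construction.} Fix a small $\gamma>0$ and an integer $k_0>1/\gamma$, and take $A=(k_0+2)\omega$. Let $1/h$ be an even integer and let $\alpha\in(0,1/2]$ be a multiple of $h$; both are specified below. Tile the slabs $S_\pm=\{\pm x_1\ge1-\alpha\}$ by cubes $Q$ of side $h$. With $\bb z\in[0,1]^p$ the rescaled coordinate in $Q$, put $\zeta_Q=\prod_i\{z_i(1-z_i)\}^s$ on $Q$ and $\zeta_Q=0$ elsewhere. With $b_0$ from Lemma~\ref{lem:trans} and $u=b_0h^sn^{-\gamma}$, define
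\[
\sigma=u\sum_Q\zeta_Q+b_0\{(1-\alpha)^2-x_1^2\}_+^s,\qquad m=u\sum_Q\xi_Q\zeta_Q .
\]
Let $Y=m(\bb X)+\sigma(\bb X)e$. Under $P_{0,\xi}$, the error $e$ has density $f_1$ and is independent of $\bb X$, so $\mathcal H_0$ holds. Under $P_{1,\xi}$, its conditional density is $f_{-1}$ on $S_+$ and $f_1$ elsewhere. Write $\mu=\Prob(\bb X\in S_+)$. We use two designs, both invariant under $\bb x\mapsto-\bb x$.

(a) Take $\alpha=1/2$, $h\asymp n^{-(1+\gamma)/(p+\tau s)}$ and $\mu=u^\tau/4$. In each slab, spread the mass $\mu$ uniformly over the cubes of side $h/2$ concentric with the $Q$. Spread the remaining mass uniformly over $\{|x_1|\le1/4\}$.

(r) If $\tau s<1$, take $\bb X$ uniform and $h\asymp n^{-(1+\gamma)/p}$, and let $\alpha$ be the largest multiple of $h$ not exceeding $u^\tau/2$. For small $\gamma$ we have $u^\tau/h\to\infty$, so that $\mu=\alpha/2\asymp u^\tau$.

In both designs
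\begin{equation}\label{design}
\max_Q\Prob(\bb X\in Q)\le Cn^{-1-\gamma},\qquad \E\sigma(\bb X)^{-\tau}\le C .
\end{equation}
In (r), the second bound uses $\alpha\le u^\tau$ and $\int_0^1\{z(1-z)\}^{-\tau s}dz<\infty$.

\emph{Step 2: membership.} Suppose that $\max_Q|\xi_Q|\le n^\gamma$. Then $|m|\le1$ and $\sigma\le b_0$. The function $z_+^s$ is locally $s$-H\"older, so each $h^s\zeta_Q$ lies in $\Sigma^s(C)$. At any two points at most two of these functions, or of their derivatives up to order $\ell$, are nonzero. Hence $m$, $\sigma1_{S_+}$ and $\sigma1_{S_+^c}$ lie in $\Sigma^s(C)$. By Lemma~\ref{lem:trans},
\[
m_\vartheta=\T_\vartheta(m)+\sigma G(m,\sigma,\nu),\qquad \sigma_\vartheta=\sigma H(m,\sigma,\nu),
\]
where $\nu=\pm1$ is constant on $S_+$ and on its complement. Splitting the factor $\sigma$ accordingly and applying the chain rule gives (A.1). Since $H\ge c$, (A.2) follows from \eqref{design} and Markov's inequality. Lemma~\ref{lem:trans} also gives (A.3) and (A.4). None of the resulting constants depends on $\gamma$ or $A$.

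\emph{Step 3: separation.} Compare the function inside the norm defining $D_\vartheta$ at $\bb v$ and at $-\bb v$. As the design is symmetric and $w_2$ is even,
\begin{equation}\label{odd}
D_\vartheta\ge\big\|\E\{e^{\ii t\varepsilon_\vartheta}\sin(\bb v^\top\bb X)\}\big\|_W .
\end{equation}
Between the slabs, the conditional law of $Y$ is the same at $\bb x$ and $-\bb x$, so this region contributes nothing to the expectation. On the slabs $\sigma\le u$. By \eqref{chi1}, the expectation under $P_{1,\xi}$ is therefore
\[
-2\mu\,\psi(t)\E\{\sin(\bb v^\top\bb X)\mid\bb X\in S_+\}+O(\mu u|t|),
\]
uniformly in $\vartheta$. If $\bb v$ is within $\ell_1$-distance $1/4$ of $(1,0,\dots,0)$, then $\sin(\bb v^\top\bb x)\ge\sin(1/4)$ on $S_+$. Since $W>0$ a.e.\ and $u\to0$, we get $D\ge c_A\mu$ for large $n$, with $c_A>0$.

\emph{Step 4: indistinguishability.} Draw the $\xi_Q$ independently from $f$, and condition on the design. For $\bb X_j\in Q$ we have $Y_j/\sigma(\bb X_j)=\xi_Q+e_j$, and different cubes are independent. By Lemma~\ref{lem:hide}, the two mixtures have the same conditional law whenever no cube holds more than $k_0$ design points. By \eqref{design}, this fails with probability at most
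\[
\sum_Q\{n\Prob(\bb X\in Q)\}^{k_0+1}\le n(Cn^{-\gamma})^{k_0}\to0 .
\]
The number of cubes is polynomial in $n$ and $f$ has all moments. Conditioning the prior on $\max|\xi_Q|\le n^\gamma$ thus changes each mixture by $o(1)$ in total variation. It follows that $R_n(\mathcal P,c_A\mu)\to1$, with $\mathcal P=\Pa$ in design (a) and $\mathcal P=\Preg$ in design (r).

Now $\mu\asymp n^{-\tau s/(p+\tau s)-O(\gamma)}$ in (a), and $\mu\asymp n^{-\tau s/p-O(\gamma)}$ in (r), where $\gamma$ is arbitrarily small. For $\tau=0$, design (r) has $\mu=1/4$, which proves (iii).

\emph{Step 5: the exponent $1/2$.} Take $A=3\omega$, $\bb X$ uniform, and $Y=be$ with a small fixed $b\in(0,b_0]$. Under the null, $e$ has density $f$. Under the alternative, its conditional density is $f_{\nu X_1}$ with $\nu=n^{-1/2}/\log n$. Both laws lie in $\Preg$ by Lemma~\ref{lem:trans}. Their $\chi^2$-divergence is at most $\nu^2=o(1/n)$. By \eqref{chi2}, the expectation in \eqref{odd} equals
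\[
\nu\big[\psi(t)\E\{X_1\sin(\bb v^\top\bb X)\}+O(b|t|)\big].
\]
So $D\ge c\nu$ if $b$ is small enough, and $R_n(\Preg,n^{-\kappa})\to1$ for all $\kappa>1/2$. This completes (i). It also completes (ii), because $\kappa_{\mathrm r}=1/2$ when $p\le2$ and $\tau s\ge1$.
\end{proof}

\begin{lem}\label{lem:hide}
Let $\xi$ have density $f$, and let $e_1,\dots,e_{k_0}$ have density $f_\nu$, all independent. If $A>(k_0+1)\omega$, the law of $(\xi+e_1,\dots,\xi+e_{k_0})$ is the same for $\nu=1$ and $\nu=-1$.
\end{lem}

\begin{proof}
The CF is $\widehat f(\sum_jt_j)\prod_j\{\widehat f(t_j)+\nu\psi(t_j)\}$. Expand the product, and consider the term with the factor $\psi$ at the indices of a set $I$. It can be nonzero only if $|\sum t_j|\le\omega$ and $|t_j-n_jA|\le\omega$ for all $j$, where $n_j=\pm1$ on $I$ and $n_j=0$ otherwise. Then $A|\sum n_j|\le(k_0+1)\omega$, so $\sum n_j=0$ and $|I|$ is even. Only even powers of $\nu$ remain.
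\end{proof}

\begin{lem}\label{lem:trans}
Assume (A.7). There is $b_0\in(0,1]$ such that the following holds for $|a|\le1$, $0\le b\le b_0$, $|\nu|\le1$ and $e\sim f_\nu$, with $b_0$ and all constants independent of $\vartheta$ and $A$. The variable $\T_\vartheta(a+be)$ has mean $\T_\vartheta(a)+bG(a,b,\nu)$ and standard deviation $bH(a,b,\nu)$. Here $H\ge c$, and the derivatives of $G$ and $H$ of orders $0,\dots,\ell$ are bounded and Lipschitz. For $b>0$ the standardized variable $\widetilde e$ is bounded by $C\langle e\rangle^C$, and is Lipschitz in $\vartheta$ with constant $C\langle e\rangle^C$. Its CF $\chi_\nu$ satisfies
\begin{align}
|\chi_\nu(t)-\widehat f(t)-\nu\psi(t)|&\le Cb|t|,\label{chi1}\\
|\chi_\nu(t)-\chi_0(t)-\nu\psi(t)|&\le Cb|t||\nu| .\label{chi2}
\end{align}
\end{lem}

\begin{proof}
Write $\T_\vartheta(a+be)=\T_\vartheta(a)+bS(e)$, where
\[
S(e)=e\int_0^1\T'_\vartheta(a+zbe)\,dz=\T_\vartheta'(a)e+O(b\langle e\rangle^C).
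\]
Then $G=\int Sf_\nu$ and $H^2=\int S^2f_\nu-G^2$. We use only that $f_\nu\le2f$ and that the first two moments of $f_\nu$ do not depend on $\nu$ or $A$. It follows that $G=O(b)$ and $H=\T'_\vartheta(a)+O(b)$, so $H\ge c$ if $b_0$ is small. It also follows that $\partial_\nu G$ and $\partial_\nu H$ are $O(b)$. Differentiation under the integral sign and (A.7) give the smoothness of $G$ and $H$. They also give the stated bounds on $\widetilde e=\widetilde e_\nu=(S(e)-G)/H$.

Moreover, $\widetilde e_\nu-e$ and $\partial_\nu\widetilde e_\nu$ are $O(b\langle e\rangle^C)$. The first bound yields \eqref{chi1}. Together they yield \eqref{chi2}, because
\[
\chi_\nu-\chi_0=\nu\int\exp(\ii t\widetilde e_\nu)f(e)\cos(Ae)\,de+\int\{\exp(\ii t\widetilde e_\nu)-\exp(\ii t\widetilde e_0)\}f(e)\,de .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $\vartheta$ and drop it from the notation. Write $m_i=m(\bb X_i)$ and $\sigma_i=\sigma(\bb X_i)$. Constants may now depend on $\gamma$, except those in exponents written as $O(\gamma)$. If $B$ reproduces $i$ within a cube of side $h$, Taylor's theorem gives
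\begin{equation}\label{repr}
\Big|g(\bb X_i)-\sum_{j\in B}c_jg(\bb X_j)\Big|\le Ch^s,\qquad g\in\Sigma^s(L).
\end{equation}

\emph{Step 1: a general bound.} Let $I_h$ be the set of indices served at scale $h$, and put $\beta_i=h^s/\sigma_i$ for $i\in I_h$. Call a served index $i$ \emph{good} if $\beta_i\le k^{-1/2}$ and $\sigma_j\le K_1\sigma_i$ for every $j$ in its triples. Here $K_1$ is a large constant. Condition on the design and the pilot sample; these determine which indices are good.

Steps 2 and 3 show that, within each $I_h$, the term $U_i(t)-e^{\ii t\varepsilon_i}$ shares responses with at most $Ck$ other terms. By Lemma~\ref{lem:U}, the sum of $e^{\ii\bb v^\top\bb X_i}\{U_i(t)-e^{\ii t\varepsilon_i}\}$ over the good $i\in I_h$ then has variance at most $C\langle t\rangle^C|I_h|$. Every other term has modulus at most $3$. Let $\varphi_n$ be the empirical CF of the pairs $(\varepsilon_i,\bb X_i)$. Adding the biases from Lemma~\ref{lem:U}, we find that the conditional $L_2$ norm of $\widehat\varphi(t,\bb v)-\varphi_n(t,\bb v)$ is at most $C\langle t\rangle^C\mathcal E_n$ for all $t,\bb v$, where
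\[
\mathcal E_n=n^{-1/2}+\frac1n\sum_h|I_h|^{1/2}+\frac1n\#\{i\text{ not good}\}+\frac1n\sum_{i\text{ good}}\beta_i .
\]
The empirical CFs $\varphi_n$ and $\widehat\varphi_{\bb X}$ have mean squared error at most $1/n$. By the triangle inequality and (A.6), $\widehat D_\vartheta-D_\vartheta=O_P(\mathcal E_n)$. For (i) it suffices to show that $\mathcal E_n=O_P(n^{-1/2}+n^{-\lambda+O(\gamma)})$.

\emph{Step 2: regular designs.} Here $nh^p\asymp k$, and $k/\log n\to\infty$. By (A.5) and Chernoff's bound, with probability tending to one every box holds more than $k'$ points and every cube holds at most $Ck$ points. Then all indices are served, and only terms from the same cube share responses.

Call a cube \emph{balanced} if $\max\sigma\le2\min\sigma$ on it. An index in a balanced cube is good unless $\beta_i>k^{-1/2}$. In either case it contributes at most $k^{1/2}\min(1,\beta_i)/n$ to the last two terms of $\mathcal E_n$. By (A.2),
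\[
\E\min\{1,h^s/\sigma(\bb X)\}\le\int_0^1\min\{1,L(h^s/z)^\tau\}\,dz\le Ch^{s\min(\tau,1)}\log n .
\]
By Lemma~\ref{lem:bal}, the expected fraction of indices in unbalanced cubes is at most $Ch^{\min(1,\tau s)-\gamma}$. Since $h\asymp n^{-(1-\gamma)/p}$, the required bound follows.

\emph{Step 3: arbitrary designs.} Call $i$ \emph{exceptional} if $\widetilde\sigma(\bb X_i)/(\sigma_i+\delta)\notin[1/K,K]$, with $K$ from Lemma~\ref{lem:pilot}. By that lemma and Chernoff's bound, with probability tending to one every dyadic cube of side $h_0$ holds at most $k$ exceptional indices. We work on this event.

Two indices served at the same scale share responses only if they belong to the same group and their layers differ by at most $k'$. This gives the bound $Ck$ used in Step 1.

Let $i$ be served at scale $h$ in a group of level $u$, and let $j$ belong to one of its triples. Each of the first $k+1$ layers of the group reproduces $j$, and one of these layers has no exceptional index. On that layer $\sigma\le Ku$. Since $h^s\le\delta\le u$, \eqref{repr} yields $\sigma_j\le dKu+Ch^s\le Cu$. If $i$ is not exceptional and $\sigma_i\ge\delta$, then $u\le4K\sigma_i$. Such an index is therefore good unless $\beta_i>k^{-1/2}$, and in either case it contributes at most $k^{1/2}\beta_i/n$ to the last two terms of $\mathcal E_n$.

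Each group leaves at most $Ck$ indices unserved. Hence at most $Ckh^{-p}\log n\le Cn(h_*/h)^p$ indices remain after scale $h$. Consequently
\[
|I_h|\le Cn(h_*/h)^p,\qquad \sum_h|I_h|^{1/2}\le Cn^{1/2}.
\]
Since $h_0^{-p}/n\asymp\delta^\tau$, the fraction of indices that are exceptional or never served is at most $Ck\delta^\tau\log n$. By (A.2), the fraction with $\sigma_i<\delta$ is $O_P(\delta^\tau)$.

It remains to bound $n^{-1}\sum\beta_i$ over the served indices with $\sigma_i\ge\delta$. Put
\[
Z=\frac1n\sum_i\sigma_i^{-\tau}1\{\sigma_i\ge\delta\}.
\]
Splitting $[\delta,L]$ dyadically and using (A.2) gives $\E Z\le C\log n$. If $\tau\le1$, then $\beta_i\le\delta/\sigma_i\le(\delta/\sigma_i)^\tau$, and the sum is at most $\delta^\tau Z$. If $\tau>1$, H\"older's inequality bounds the contribution of scale $h$ by
\[
Ch^s(h_*/h)^{p(1-1/\tau)}Z^{1/\tau}.
\]
This is a power of $h$, so it is largest at an endpoint of the range of scales. At $h_*$ it is $Ch_*^sZ^{1/\tau}$. At $h_0$ it is at most $Ck\delta^\tau Z^{1/\tau}\log n$, because $(h_*/h_0)^p\asymp k\delta^\tau\log n$. There are $O(\log n)$ scales, $\delta^\tau\asymp n^{-\tau s/(p+\tau s)}$, and $h_*^s=n^{-s/p+O(\gamma)}$. This proves (i).

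\emph{Step 4: unknown $\vartheta$.} By (A.4) and (A.6), $|D_\vartheta-D_{\vartheta'}|\le C\|\vartheta-\vartheta'\|$. Take a $1/n$-net of $\Theta$ with $O(n^q)$ points, and fix $\kappa<\kappa'<\min\{1/2,\lambda\}$. Split the sample into $\lceil C\log n\rceil$ parts of equal size, discarding any remainder. By (i), whose constants do not depend on $\vartheta$, each part estimates $D_\vartheta$ to within $n^{-\kappa'}$ with probability at least $3/4$ for large $n$. By Hoeffding's inequality, the median of these estimates does so with probability at least $1-n^{-q-1}$. Let $\widehat D$ be the minimum of the medians over the net. A union bound proves (ii).
\end{proof}

\begin{lem}\label{lem:U}
For a good index $i$, conditionally on the design and the pilot sample,
\[
|\E\{U_i(t)-e^{\ii t\varepsilon_i}\}|\le C\langle t\rangle^C(\beta_i+n^{-1/2}),\qquad
\E|U_i(t)-e^{\ii t\varepsilon_i}|^2\le C\langle t\rangle^C/k .
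\]
\end{lem}

\begin{proof}
Consider one triple. By \eqref{repr}, $\E\widehat m=m_i+O(h^s)$. Since $B,B',B''$ are disjoint, \eqref{repr} also gives
\[
\E(Y_j-\widehat m_j')(Y_j-\widehat m_j'')=\sigma_j^2+O(h^{2s}),\qquad j\in B.
\]
Let $b$ be a Taylor polynomial of $\sigma$ of degree $\ell$ on the cube. Then $\sigma^2=b^2+O(h^s\sigma_i)$ at $\bb X_i$ and at the points of $B$, and $b^2\in\Pi$. Hence $\E\widehat V=\sigma_i^2+O(h^s\sigma_i)$. The vector $((\widehat m-m_i)/\sigma_i,\ \widehat V/\sigma_i^2-1)$ therefore has mean $O(\beta_i)$. Its moments of each order are bounded, by \eqref{repr}, (A.3) and $\sigma_j\le K_1\sigma_i$.

Let $\bb z_0,\dots,\bb z_J$ be the batch averages in these coordinates. They are independent of each other and of $\varepsilon_i$. By the Marcinkiewicz--Zygmund inequality and $\beta_i\le k^{-1/2}$,
\[
|\E\bb z_j|\le C\beta_i,\qquad \|\bb z_j\|_r\le C_rk^{-1/2}\quad\text{for all }r\ge2 .
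\]
The sum \eqref{U} is invariant under affine changes of coordinates. In the new coordinates $F$ becomes $\Phi(\bb z)=\exp\{\ii t(\varepsilon_i-z^{(1)})/(1+z^{(2)})^{1/2}\}$, and $\Phi(\bb0)=e^{\ii t\varepsilon_i}$. On $|\bb z|\le1/2$ its derivatives up to order $J+1$ are bounded by $\Lambda=C\langle t\rangle^{J+1}\langle\varepsilon_i\rangle^{J+1}$.

Let $U^\circ$ equal the sum \eqref{U} on $\Omega=\{|\bb z_0|\le1/2\}$, and equal $\Phi(\bb0)$ elsewhere. H\"older's inequality gives
\[
\|U^\circ-\Phi(\bb0)\|_r\le C_r\langle t\rangle^{J+1}k^{-1/2}.
\]
On $\Omega$, take expectations given $(\bb z_0,\varepsilon_i)$. By independence and multilinearity this replaces each $\bb z_j$, $j\ge1$, by its mean. Replacing these means by zero costs $O(\Lambda\beta_i)$. What is left is the Taylor polynomial of $\Phi$ at $\bb z_0$, evaluated at $\bb0$, which equals $\Phi(\bb0)+O(\Lambda|\bb z_0|^{J+1})$. Since $k^{-J/2}\le n^{-1/2}$, both assertions hold for $U^\circ$.

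Finally, $U_i\ne U^\circ$ only on $\Omega^c\cup\{|U^\circ-\Phi(\bb0)|>1\}$. By Markov's inequality with $r=4J$, this event has probability at most $C\langle t\rangle^Ck^{-2J}$. As $\|U_i-U^\circ\|_4\le C\langle t\rangle^C$, we get $\|U_i-U^\circ\|_2\le C\langle t\rangle^Ck^{-J/2}$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:bal}
Assume (A.1), (A.2) and (A.5). For every $\gamma>0$ there is an integer $N\ge2$ such that, for all $j$, the unbalanced cubes in the grid of side $r_j=2N^{-j}$ have total volume $V_j\le Cr_j^{\min(1,\tau s)-\gamma}$.
\end{lem}

\begin{proof}
Every child of a balanced cube is balanced. Let $Q$ be an unbalanced cube of side $r=r_j$. Let $b$ be a Taylor polynomial of degree $\ell$ with $|\sigma-b|\le Cr^s$ on $Q$, and let $M=\max_Q|b|$. For any constant $K_2$, the cubes with $M\le K_2r^s$ have total volume $O(r^{\tau s})$, by (A.2) and (A.5).

Suppose that $M>K_2r^s$. On every child $Q'$ we have $M':=\max_{Q'}|b|\ge M_0:=cN^{-\ell}M$, by equivalence of norms on polynomials and rescaling. Choose $K_2=K_2(N)$ so that $|\sigma-b|\le M_0/10$ on $Q$. If $\min_{Q'}|b|\ge0.8M'$, then $0.7M'\le\sigma\le1.1M'$ on $Q'$, and $Q'$ is balanced. Otherwise $b$ oscillates by at least $M'/5$ on $Q'$. Equivalence of norms modulo constants then gives $\int_{Q'}|\nabla b|\ge c(r/N)^{p-1}M'$, whence
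\[
\int_{Q'}\frac{|\nabla b|}{|b|+M_0}\ge c(r/N)^{p-1}.
\]
On each line parallel to an axis, $|b|$ has a bounded number of monotone pieces. The same integral over $Q$ is therefore at most $Cr^{p-1}\log(1+M/M_0)\le Cr^{p-1}\log N$. So at most $CN^{p-1}\log N$ children are unbalanced, with $C$ independent of $N$. For $N$ large enough,
\[
V_{j+1}\le N^{-1+\gamma/2}V_j+C_Nr_j^{\tau s}.
\]
Iteration gives $V_j\le C(j+1)r_j^{\min(1-\gamma/2,\tau s)}$, which implies the claim.
\end{proof}

\begin{lem}\label{lem:pilot}
Assume (A.1)--(A.3), and let $h_0$ and $\delta$ be as in Section~\ref{sec:comp}. There are a constant $K$ and an estimator $\widetilde\sigma$ based on $n$ observations, with $\delta\le\widetilde\sigma\le C$, such that with probability at least $1-1/n$ every dyadic cube $Q$ of side $h_0$ satisfies
\[
P_{\bb X}\big\{\bb x\in Q:\ \widetilde\sigma(\bb x)/(\sigma(\bb x)+\delta)\notin[1/K,K]\big\}\le C\log n/n .
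\]
\end{lem}

\begin{proof}
Put $\pi_0=1/(30M_4)$. For real $a$ we have $\E\{(\varepsilon-a)^2\mid\bb X\}=1+a^2$ and $\E\{(\varepsilon-a)^4\mid\bb X\}\le8M_4(1+a^2)^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{pz}
\Prob(|\varepsilon-a|>1/2\mid\bb X)\ge2\pi_0 .
\end{equation}
Fix $Q$. Rounding Taylor coefficients to multiples of $\delta$ yields a set of at most $n^C$ uniformly bounded polynomials that approximates every member of $\Sigma^s(L)$ to within $C_1\delta$ on $Q$, with $C_1\ge1$. A \emph{candidate} is a pair $g=(a,b)$ with $b=C_2(|\bar a|+2C_1\delta)$, where $a$ and $\bar a$ belong to this set and $C_2=\pi_0^{-1/2}$. Some candidate $g^*=(a^*,b^*)$ satisfies
\[
|a^*-m|\le C_1\delta,\qquad C_2(\sigma+C_1\delta)\le b^*\le C_2(\sigma+3C_1\delta)\quad\text{on }Q.
\]
Let $K_0=2C_2+2$. For candidates $g=(a,b)$ and $g'=(a',b')$ define
\begin{gather*}
Z_j(g)=1\{|Y_j-a(\bb X_j)|>b(\bb X_j)\},\qquad S(g,g')=\{\bb x\in Q: b'(\bb x)\le b(\bb x)/K_0\},\\
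\Gamma(g,g')=\sum_{j:\,\bb X_j\in S(g',g)}\{Z_j(g)-\tfrac32\pi_0\}-\sum_{j:\,\bb X_j\in S(g,g')}\{Z_j(g')-\tfrac32\pi_0\}.
\end{gather*}
Note that $\Gamma$ is antisymmetric. By Chebyshev's inequality, $\E\{Z_j(g^*)\mid\bb X_j\}\le\pi_0$ on $Q$. On $S(g^*,g')$ we have $K_0b'\le b^*\le C_2\sigma+\frac32b'$, so $b'\le\sigma/2$. There \eqref{pz} gives $\E\{Z_j(g')\mid\bb X_j\}\ge2\pi_0$.

Let $\pi(g')$ be the $P_{\bb X}$-measure of the disjoint union $S(g^*,g')\cup S(g',g^*)$. Then $\Gamma(g^*,g')$ is a sum of $n$ independent terms of modulus at most one, each with mean at most $-\pi_0\pi(g')/2$ and second moment at most $\pi(g')$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
\[
\Gamma(g^*,g')\le-n\pi_0\pi(g')/4+C\log n\qquad\text{for all }Q\text{ and }g' .
\]
Let $\widehat g=(\widehat a,\widehat b)$ minimize $\max_{g'}\Gamma(g,g')$. On this event,
\[
n\pi_0\pi(\widehat g)/4-C\log n\le\Gamma(\widehat g,g^*)\le\max_{g'}\Gamma(g^*,g')\le C\log n .
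\]
Thus $\widehat b/b^*\in[1/K_0,K_0]$ on $Q$, outside a set of $P_{\bb X}$-measure at most $C\log n/n$. Since $b^*\asymp\sigma+\delta$, we may take $\widetilde\sigma=\widehat b$ on $Q$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P.\,M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 97--114.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 425--517.

Box, G.\,E.\,P. and Cox, D.\,R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B} 26, 211--252.

Einmahl, J.\,H.\,J. and Van Keilegom, I. (2008). Specification tests in nonparametric regression. \emph{J. Econometrics} 143, 88--102.

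Hl\'avka, Z., Hu\v{s}kov\'a, M. and Meintanis, S.\,G. (2011). Tests for independence in non-parametric heteroscedastic regression models. \emph{J. Multivariate Anal.} 102, 816--827.

Hu\v{s}kov\'a, M., Meintanis, S.\,G. and Pretorius, C. (2019). Tests for validity of the semiparametric heteroskedastic transformation model. arXiv preprint.

Kagan, A.\,M., Linnik, Yu.\,V. and Rao, C.\,R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. \emph{Statist. Sinica} 26, 925--954.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

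Wang, L., Brown, L.\,D., Cai, T.\,T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

Yellott, J.\,I. and Iverson, G.\,J. (1992). Uniqueness properties of higher-order autocorrelation functions. \emph{J. Opt. Soc. Amer. A} 9, 388--404.

Yeo, I.-K. and Johnson, R.\,A. (2000). A new family of power transformations to improve normality or symmetry. \emph{Biometrika} 87, 954--959.

\endgroup
\end{document}
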